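# Nonadaptive Attribute-Efficient Learning by Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damaschke proved that Boolean functions of $n$ variables, at most $r$ of them relevant, can be identified by one fixed family of $O(r2^r\log n+r^22^r)$ membership queries, and that the families which identify them are exactly the $r$-wise bipartite connected ones. Bshouty and Costa simplified the existence proof and removed the second term. Both proofs follow the connected components of growing bipartite graphs. We obtain the bound $O(r2^r\log n)$ without graphs. The queries form a union of random subspaces, and the proof consists of one union bound and the orthogonality of parity functions. We also give a short proof of the characterization, and a greedy deterministic construction of the same size.

**Keywords:** membership queries, relevant variables, juntas, nonadaptive learning, probabilistic method, Fourier hashing

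## 1. Introduction

We give a simpler proof of the main theorem of Damaschke (2000), which concerns nonadaptive learning in the presence of many irrelevant variables. After recalling the model, we state the theorem and compare our argument with earlier ones. The section ends with the definitions. No result from the literature is used in the proofs.

### 1.1. The learning model

An unknown Boolean function $f$ belongs to a known class. A membership query names an assignment $a$ and is answered by $f(a)$. A nonadaptive learner submits a whole family $A$ of assignments at once and must determine $f$ from the answers. Thus $A$ *learns the class nonadaptively* if any two distinct functions in the class differ on some member of $A$. The same family has to work for all targets, without error.

### 1.2. Our results

Write $Rel(n,r)$ for the class of Boolean functions of $n$ variables with at most $r$ relevant ones, also called $r$-juntas. Damaschke's main result has two parts, his Theorems 3.1 and 3.5:

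- A family learns $Rel(n,r)$ nonadaptively if and only if it is $r$-wise bipartite connected.
- There is such a family of size $O(r2^r\log n+r^22^r)$.

We prove both, as Theorems 2.1 and 2.2. The second is obtained in the sharper form $O(r2^r\log n)$ due to Bshouty and Costa (2018). Theorem 2.3 makes the construction deterministic.

The difficulty lies in the size bound. There are at least $2^{2^r}$ functions in the class, and two of them may differ on only a $2^{-r}$ fraction of the assignments. A plain union bound over pairs of functions therefore leads to a term of order $4^r$.

We avoid counting functions. If $f$ and $g$ depend on sets $R$ and $R'$ of $r$ variables, then $f-g$ is a linear combination of fewer than $2^{r+1}$ parities, taken from a list determined by $R$ and $R'$. On a random subspace with $r+2$ generators, a given parity differs from all others in the list with probability above $1/2$. When this happens, the others cannot cancel it, whatever their coefficients are. So the union bound needs to range only over $R$, $R'$ and one parity.

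### 1.3. Related work

Damaschke (2000) first reduces learning to the connectivity of certain bipartite graphs. He then finds the component sizes for which a random edge is least likely to join two components, analyzes a Markov chain on the number of components, and takes a union bound over the graphs.

The simplest earlier proof known to us is that of Bshouty and Costa (2018, Theorem 1). They replace the Markov chain by a potential, namely the number of surplus components summed over all graphs, and show that a suitable assignment multiplies it by at most $1-2^{-r-1}$. Their proof still needs the characterization theorem and the extremal problem on component sizes, which they solve by an exchange argument. Our proof of the query bound needs neither, and it has no evolving process to analyze. Bshouty and Costa also give a deterministic construction in time $n^{O(r)}$, so our contribution is the argument and not the order of the bounds.

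Our tool, hashing Fourier coefficients by a random linear map, is well known. It has roots in Goldreich and Levin (1989), and is developed by Feldman et al. (2009) and Gopalan et al. (2011). Two applications are close to ours. Cheraghchi and Indyk (2015) recover every Fourier-sparse function from its values on a fixed union of subspaces, with a number of queries polynomial in $n$. Our identity (2) is a form of their Proposition 14. Amrollahi et al. (2019) learn functions with $k$ nonzero Fourier coefficients and degree $d$ by $O(kd\log n)$ queries. For $k=2^r$ and $d=r$ this is the desired order, but their algorithm is randomized and its guarantee is for each fixed target. Random copies of linear blocks have also been used to build covering arrays, whose binary case is Definition 1.2 below; see Das and Mészáros (2017).

What we add is the observation that, for juntas, $n^{O(r)}$ hashing conditions take care of all pairs of targets at once. We have not seen Damaschke's theorem derived in this way.

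### 1.4. Some terminology

Let $n\ge2$ and $1\le r\le n$, and let $V=\{1,\dots,n\}$ be the set of variables. An *$r$-set* is a subset of $V$ with exactly $r$ elements. Logarithms have base 2, and constants hidden in $O(\cdot)$ are absolute.

Assignments are row vectors $a\in\mathbb F_2^n$, and $a|_R$ is the restriction of $a$ to $R\subseteq V$. The function values $0$ and $1$ are treated as real numbers. A variable is *relevant* if flipping it changes the function value at some assignment. A function $f$ *depends only on* $R$ if $f(a)$ is determined by $a|_R$. Since irrelevant variables can be flipped one at a time, $Rel(n,r)$ consists of the Boolean functions that depend only on some $r$-set.

For a column vector $s\in\mathbb F_2^n$, define the *parity* $\chi_s(a)=(-1)^{as}$. Let $P(R)$ be the set of the $2^{|R|}$ column vectors that are zero outside $R$. We include the proof of the following standard fact.

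**Fact 1.1.** *For every column vector $w\in\mathbb F_2^d$,*

$$\sum_{y\in\mathbb F_2^d}(-1)^{yw}=\begin{cases}2^d&\text{if } w=0,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

*Every real function that depends only on $R$ is a real linear combination of the parities $\chi_s$, $s\in P(R)$.*

**Proof:** The case $w=0$ is clear. If $w_i=1$, flipping $y_i$ pairs off terms of opposite sign. This proves (1). Since $\chi_s\chi_u=\chi_{s+u}$, distinct parities are orthogonal. Hence those with $s\in P(R)$ form a basis of the $2^{|R|}$-dimensional space of real functions that depend only on $R$. □

### 1.5. Special assignment families

The first notion is classical. The second was introduced by Damaschke (2000).

**Definition 1.2.** A family $A$ is *$(n,r)$-universal* if, for each $r$-set $R$, the restrictions $a|_R$ with $a\in A$ include all $2^r$ assignments on $R$.

Let $X,Y,Z\subseteq V$ be pairwise disjoint, with $X$ and $Y$ nonempty, and let $z$ be an assignment on $Z$. The bipartite graph $B(X,Y,z)$ has the assignments on $X$ as one side and the assignments on $Y$ as the other. Each $a\in A$ with $a|_Z=z$ contributes an edge between $a|_X$ and $a|_Y$.

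**Definition 1.3.** A family $A$ is *$r$-wise bipartite connected* if it is $(n,r)$-universal and all graphs $B(X,Y,z)$ with $|X\cup Z|=|Y\cup Z|=r$ are connected.

## 2. Nonadaptive learning

We treat the characterization first and the size bound second. A reader who wants only the number of queries can go directly to Section 2.2.

### 2.1. The characterization theorem

As in Damaschke's proof, function values are viewed as vertex labels. Comparing two candidate functions directly makes his feasible sets and his heredity lemma unnecessary. The assumption $n\ge 2r$ is not needed either.

**Theorem 2.1.** *A family $A$ learns $Rel(n,r)$ nonadaptively if and only if it is $r$-wise bipartite connected.*

**Proof:** "*only if*". For any assignment $x$ on an $r$-set $R$, the indicator function of $a|_R=x$ must differ from the zero function somewhere on $A$. So $A$ is $(n,r)$-universal.

Let $C$ be a connected component of a graph $B(X,Y,z)$ from Definition 1.3. Define $f,g\in Rel(n,r)$ by

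$$f(a)=1\iff a|_Z=z\text{ and }a|_X\in C,\qquad g(a)=1\iff a|_Z=z\text{ and }a|_Y\in C.$$

No edge leaves $C$, so $f$ and $g$ agree on $A$, and therefore everywhere. Any assignments $x$ on $X$ and $y$ on $Y$ extend, together with $z$, to an assignment on $V$. Hence $x\in C\iff y\in C$ for all $x$ and $y$. As $C$ is nonempty, it contains every vertex.

"*if*". Let $f,g\in Rel(n,r)$ agree on $A$ and depend only on the $r$-sets $R,R'$, respectively. If $R=R'$, universality gives $f=g$. Otherwise put $X=R\setminus R'$, $Y=R'\setminus R$ and $Z=R\cap R'$. For any $z$, label the vertices $x$ and $y$ of $B(X,Y,z)$ by $f(x,z)$ and $g(y,z)$. The ends of the edge contributed by $a\in A$ have the same label $f(a)=g(a)$. By connectivity, all labels in this graph are equal. Thus $f(x,z)=g(y,z)$ for all $x,y,z$, that is, $f=g$. □

### 2.2. Constructions of r-wise bipartite connected families

Put $t=r+1+\lceil 2\log\binom nr\rceil$, so that $t=O(r\log n)$.

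**Theorem 2.2.** *There is a family of at most $2^{r+2}t=O(r2^r\log n)$ assignments that learns $Rel(n,r)$ nonadaptively. By Theorem 2.1, it is $r$-wise bipartite connected.*

**Proof:** A *task* is a triple $(R,R',s)$, where $R,R'$ are $r$-sets, possibly equal, and $s$ belongs to $D=P(R)\cup P(R')$. Both $P(R)$ and $P(R')$ contain $0$, so $|D|<2^{r+1}$. Hence there are fewer than $2^{r+1}\binom nr^2\le2^t$ tasks. An $(r+2)\times n$ matrix $M$ over $\mathbb F_2$ *solves* the task if

$$M(u+s)\neq 0\quad\text{for all } u\in D\setminus\{s\}.$$

If $M$ is uniformly random and $u\ne s$, then $M(u+s)$ is uniform in $\mathbb F_2^{r+2}$. So $M$ fails to solve a given task with probability at most $|D|/2^{r+2}<1/2$, and $t$ independent matrices all fail with probability less than $2^{-t}$. By the union bound, there are matrices $M_1,\dots,M_t$ such that every task is solved by at least one of them. Let $A$ be the union of their row spaces:

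$$A=\{\,yM_i:\ y\in\mathbb F_2^{r+2},\ 1\le i\le t\,\}.$$

Now let $f\ne g$ depend only on the $r$-sets $R,R'$, respectively. By Fact 1.1 we have $f-g=\sum_{u\in D}c_u\chi_u$ with real coefficients, and $c_s\ne0$ for some $s\in D$. Choose $M=M_i$ solving $(R,R',s)$. Then (1) gives

$$\sum_{y\in\mathbb F_2^{r+2}}(f-g)(yM)\,\chi_s(yM)=\sum_{u\in D}c_u\sum_{y\in\mathbb F_2^{r+2}}(-1)^{yM(u+s)}=2^{r+2}c_s\neq0.\tag{2}$$

So $f$ and $g$ differ at some assignment $yM\in A$. □

This completes the proof of the main result. The matrices can also be found greedily. The next statement contains Damaschke's Theorem 3.6, which gives size $O(r^22^r\log n)$ in time $n^{2r+1}$ times an exponential function of $r$. Operations on indices are counted at unit cost.

**Theorem 2.3.** *A family as in Theorem 2.2 can be constructed deterministically in time $O(r^24^rn^{2r}+r2^rn\log n)$.*

**Proof:** Given a list of nonzero column vectors, the following standard rule finds a row vector $b$ with $bw=1$ for at least half of the entries $w$. Fix $b_1,\dots,b_n$ in this order. For an entry whose last 1 is in position $j$, the product $bw$ is $b_j$ plus a bit determined earlier. Choose $b_j$ so that $bw=1$ for at least half of these entries.

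Suppose that $m\ge1$ tasks are unsolved. For each of them list the vectors $u+s$ with $u\in D\setminus\{s\}$, keeping repetitions. The list has fewer than $2^{r+1}m$ entries. Choose $b$ by the rule above and delete the entries with $bw=1$. Do this $r+2$ times, and let $M$ have the chosen vectors as rows. The surviving entries are those with $Mw=0$, and there are fewer than $m/2$ of them. Each of the $m$ tasks that $M$ does not solve has its own surviving entry. So each matrix at least halves the number of unsolved tasks, and at most $t$ matrices are needed.

Every entry has at most $2r$ ones, and we store only their positions. Building one matrix then takes $O(rn+r^22^rm)$ steps. The successive values of $m$ sum to $O(2^rn^{2r})$, and writing down the row spaces takes $O(2^rtn)$ steps. This gives the stated time. □

### 2.3. Remark: Scope of the argument

The graph proofs give two things beyond the statement of the theorem that ours does not. They show that independent uniform assignments already form a learning family, whereas we use the linear structure within each block of queries. Also, the explicit size $r2^{r+2}\ln(2n)$ of Bshouty and Costa has a better constant: for fixed $r$ and $n\to\infty$, our bound is larger by a factor tending to $2/\ln2<3$.

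## References

Amrollahi, A., Zandieh, A., Kapralov, M., & Krause, A. (2019). Efficiently learning Fourier sparse set functions. In *Advances in Neural Information Processing Systems 32 (NeurIPS)*.

Bshouty, N. H. & Costa, A. (2018). Exact learning of juntas from membership queries. *Theoretical Computer Science*, *742*, 82–97. Numbering as in arXiv:1706.06934.

Cheraghchi, M. & Indyk, P. (2015). Nearly optimal deterministic algorithm for sparse Walsh-Hadamard transform. arXiv:1504.07648.

Damaschke, P. (2000). Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning*, *41*, 197–215.

Das, S. & Mészáros, T. (2017). A semi-random construction of small covering arrays. arXiv:1703.05252.

Feldman, V., Gopalan, P., Khot, S., & Ponnuswami, A. K. (2009). On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, *39*, 606–645.

Goldreich, O. & Levin, L. A. (1989). A hard-core predicate for all one-way functions. In *Proceedings of the 21st ACM Symposium on Theory of Computing (STOC)* (pp. 25–32). ACM Press.

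Gopalan, P., O'Donnell, R., Servedio, R. A., Shpilka, A., & Wimmer, K. (2011). Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, *40*, 1075–1100.
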